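# The Optimal Range of Dimensions for Sure Screening via Sliced-Wasserstein Dependency

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study model-free screening of $d$ features when every active feature has sliced-Wasserstein dependency at least $2\delta$ with the response. Suppose that one of the features and the response has bounded moments of order $u>1$, and the other has bounded moments of order $v\in(0,u]$. For $\delta$ polynomial in the sample size $n$, we show that the largest order of $\log d$ at which screening is possible is
$$\min\{n\delta^2,\ n\delta^{u/(u-1)},\ n^3\delta^{3+2/v}\}.$$
The upper and lower bounds agree up to constant factors. The algorithm attaining this range does not know $u$, $v$ or $\delta$, controls the selection of features independent of the response without any assumption, and takes near-linear time when the active set has polynomial size. The theorem of Li, Yu and Meng (2023) needs more than two moments on both sides, and under moment conditions it allows only polynomially many features. We also extend their rank consistency theorem to exponentially many features and shrinking gaps.

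**KEYWORDS** Heavy tails; Minimax lower bound; Multivariate response; Optimal transport; Sure screening

## 1. Introduction

In many datasets the features far outnumber the observations, and most must be removed before a model can be fitted. Sure independence screening (Fan and Lv 2008) removes them according to a marginal measure of association. Model-free versions use distance correlation (Li, Zhong and Zhu 2012) or projection correlation (Liu et al. 2022), at a cost that is generally quadratic or cubic in $n$.

Li, Yu and Meng (2023) proposed the sliced-Wasserstein dependency (SWD), which is computed by sorting random projections. Their main result, Theorem 5, gives sure screening when each active feature has SWD at least $2c_1n^{-c_2}$. It leaves three questions open. Can $d$ grow exponentially under moment conditions alone? Can the response be very heavy-tailed, as it is in several of their simulations? Can the guarantee hold for finitely many projections, rather than for the exact integral over the sphere?

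We answer all three positively and find the optimal range of $d$. Let the features have $q$ moments and the response $r$ moments. Write
$$u=\max(q,r)>1,\qquad v=\min(q,r)>0,\qquad u'=u/(u-1),$$
and
$$\kappa=\min\{1-2c_2,\ \ 1-u'c_2,\ \ 3-(3+2/v)c_2\}.\tag{1}$$
If $\kappa>0$ and $\log d$ is at most a small multiple of $n^\kappa$, our algorithm keeps all active features and no feature independent of the response, with probability tending to one. If $\log d$ is of larger order than $1+n^\kappa$, no method can reliably keep the active features while reducing the dimension even to $d^{2/3}$. Table 1 compares the results. In particular, finite-variance features and a response with a moment of order $2/3$ give the same range as bounded data, and neither exponent can be lowered for all $c_2<1/2$.

**Table 1.** Admissible dimensions under the same signal condition.

| Tails | Li, Yu and Meng (2023) | This article (optimal) |
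|---|---|---|
| Bounded $\psi_\beta$ norms, $\beta\le1$ | $\log d=o\big(n^{\min\{1-2c_2-2\epsilon,\ \beta(1-c_2-\epsilon)\}}/\log n\big)$ | $\log d\le cn^{1-2c_2}$ |
| $q=r>2$ | $d=o(n^{q-1-qc_2-q\epsilon})$ | $\log d\le cn^{1-2c_2}$ |
| $u\ge2$, $2/3\le v\le2$ | not covered | $\log d\le cn^{1-2c_2}$ |
| All other $u>1$, $v>0$ | not covered | $\log d\le cn^{\kappa}$ |

Other dependence measures admit guarantees without moments. Examples are projection correlation and the copula divergence of Cheng, Li and Ke (2026), who treat a continuous scalar response and reach $\log d=o(n^{1-2c_2}/\log^2n)$. These results assume a lower bound on their own measure instead of on SWD. Under the SWD condition, our lower bound applies to these methods too.

For a single two-sample problem, Tran and Schreuder (2025) obtain the separation rate $n^{-1/2}$ in sliced-Wasserstein distance, using bounded support and about $n$ projections. Maillard and Saumard (2026) study Wasserstein tests with more than two moments. Tran (2026) finds minimax estimation rates under moment conditions, which involve the exponent $1/u'$, and shows that one moment is too few for uniform consistency. Douzal, Dieuleveut and Scornet (2026) give fast estimators for smooth, compactly supported densities. None of these results covers a variable with infinite mean or yields (1).

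Our proofs borrow from discrete distribution testing. The normalization of collisions by cell counts comes from Chan et al. (2014). Hiding rare informative atoms among uninformative ones is due to Batu et al. (2013), and we use the information calculation of Diakonikolas and Kane (2016). The third term in (1) corresponds to a term in the high-probability rates of Diakonikolas et al. (2021). Grids and dyadic shells are standard for Wasserstein distances (Do Ba et al. 2011; Fournier and Guillin 2015). Our allocation of observations to directions is a form of Levin's work investment strategy (see Goldreich 2017). The main new step is Lemma 3, which combines all scales of two dependent heavy-tailed variables without a logarithmic loss.

Section 2 gives the background and Section 3 constructs the statistic. Section 4 presents the algorithm and the main theorems, and Section 5 concludes. Proofs are in the Appendix.

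## 2. Preliminaries

Throughout, $n\ge3$ and $M\ge1$, and a tilde denotes an independent copy. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the moment orders and the moment bound $M$.

### 2.1. Sliced-Wasserstein Dependency

For a real random pair $(U,V)$, put
$$w(U,V)=\int_{\mathbb R}\big|\Pr(U+V\le t)-\Pr(\tilde U+V\le t)\big|\,dt .$$
This is the 1-Wasserstein distance between the laws of $U+V$ and $\tilde U+V$. It is symmetric in $U$ and $V$, and
$$w(U,V)\le2\min\{\mathbb E|U|,\mathbb E|V|\}.\tag{2}$$

Let $\mathbf x=(X_1,\dots,X_d)$ be the features and $\mathbf y\in\mathbb R^{d_y}$ the response. Let $\sigma$ be the uniform law on unit vectors $\boldsymbol\theta=(\theta_1,\boldsymbol\theta_2)\in\mathbb R\times\mathbb R^{d_y}$. The dependency $\mathrm{SWD}_1(X_k,\mathbf y)$ of Li, Yu and Meng (2023) is
$$S_k=\int w(\theta_1X_k,\boldsymbol\theta_2^\top\mathbf y)\,d\sigma(\boldsymbol\theta).$$
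By (2), it is finite as soon as one of $X_k$ and $\mathbf y$ is integrable.

### 2.2. The Plug-In Rule

We observe $2n$ independent copies of $(\mathbf x,\mathbf y)$, written $(\mathbf x_i,\mathbf y_i)$ and $(\tilde{\mathbf x}_i,\tilde{\mathbf y}_i)$ for $i\le n$. The active set $\mathcal A$ consists of the indices $k$ for which the conditional law of $\mathbf y$ given $\mathbf x$ depends on $X_k$.

The plug-in estimator $\widehat S_k$ is the sliced 1-Wasserstein distance between the empirical laws of $\{(X_{ik},\mathbf y_i)\}$ and $\{(\tilde X_{ik},\mathbf y_i)\}$. The rule of Li, Yu and Meng (2023) is $\widehat{\mathcal A}_1=\{k:\widehat S_k\ge\delta\}$, with $\delta=c_1n^{-c_2}$.

## 3. A Multiscale Dependence Statistic

We detect a positive value of $w(U,V)$ without estimating it. A *scheme* assigns each observation to one of finitely many cells, or discards it. It also gives the observation a mark $\xi$ in the unit ball of a Hilbert space. The cells are partitioned into groups.

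If cell $z$ receives $n_z\ge2$ observations, let
$$Q_z=\frac1{n_z}\sum_{i\ne i'\text{ in }z}\langle\xi_i,\xi_{i'}\rangle ,$$
and otherwise let $Q_z=0$. Let $J_g$ be the number of cells in group $g$ with $n_z\ge2$. The *score* of the scheme is $\sum_gT_g$, where
$$T_g=\max_{0\le\lambda\le1/8}\Big\{\lambda\sum_{z\in g}Q_z-2\lambda^2J_g\Big\}.$$

Our observations are triples $(U,\tilde U,V)$. A power of two will mean an element of $\{1,2,4,\dots\}$. Let $a$ be the least power of two with $a\ge\max(|U|,|\tilde U|)$. Put $j=\lfloor V/a\rfloor$, and let $K$ be the least power of two with $-K\le j<K$. Let $\bar K$ be the least power of two that is at least $n^2$. We use two schemes.

- **Fine scheme.** Discard the triple if $\max(a,K)>\bar K$. Otherwise its cell is $(a,j)$, its group is $(a,K)$, and its mark is $\zeta/\sqrt{2a}\in L^2(\mathbb R)$, where
$$\zeta(t)=\mathbf 1\{U+V\le t\}-\mathbf 1\{\tilde U+V\le t\}.$$
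- **Coarse scheme.** Discard the triple if $a>\bar K$. Otherwise its cell is $(a,\min(K,2\bar K))$ and its mark is $\operatorname{sign}(|U|-|\tilde U|)$. Each cell is its own group.

The coarse scheme detects large values of $U$ and $V$ that occur together. The fine scheme detects the remaining dependence. Each has at most $G=(2+\log_2\bar K)^2$ groups.

Given independent copies $(U_i,V_i)$, $(\tilde U_i,\tilde V_i)$ for $i\le N\le n$, apply both schemes to the triples $(U_i,\tilde U_i,V_i)$ and to the triples $(V_i,\tilde V_i,U_i)$. Let $T$ be the largest of the four scores. Since $n_zQ_z=\|\sum\xi_i\|^2-\sum\|\xi_i\|^2$, sorting the interval endpoints within cells computes $T$ in $O(N\log N)$ operations.

Define
$$R(N,\omega)=\min\{N\omega^2,\ N\omega^{u'},\ N^3\omega^{3+2/v}\}.$$

**Theorem 1.**

(i) If $U$ and $V$ are independent, then $\Pr\{T\ge2(G+x)\}\le4e^{-x}$ for all $x>0$.

(ii) Suppose $\mathbb E|U|^u\le M$ and $\mathbb E|V|^v\le M$, or the same with $U$ and $V$ exchanged. If $0<\omega\le w(U,V)$ and $R(N,\omega)\ge C\log^8n$, then
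$$\Pr\{T\le cR(N,\omega)\}\le e^{-cR(N,\omega)}.$$

## 4. Optimal Model-Free Feature Screening

### 4.1. Feature Screening with the Multiscale Statistic

A given value of $S_k$ may come from many directions with weak dependence or from a few with strong dependence. Strong dependence is visible in a small subsample. Algorithm 1 therefore tries many directions with decreasing sample sizes
$$N_l=\big\lfloor n/\{l\log^2(el)\}\big\rfloor .$$

> **Algorithm 1.** Multiscale sliced screening
>
> **Input:** the sample, a level $\alpha\in(0,1)$, and a number of rounds $L$.
>
> **For** each of the $L$ rounds and each $l\ge1$ with $N_l\ge2$:
>
> (i) Draw a new direction $\boldsymbol\theta\sim\sigma$.
>
> (ii) For each $k$, compute $T$ for the pair $(\theta_1X_k,\boldsymbol\theta_2^\top\mathbf y)$ from the first $N_l$ observations of each half-sample.
>
> (iii) Select $k$ if $T\ge2\{G+\log(4nLd/\alpha)\}$.
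>
> **Output:** the set $\widehat{\mathcal A}$ of features selected at least once.

Because $\sum_lN_l\le2n$, the total cost is $O(Ldn\log n+Lnd_y)$. This is the same order as the cost of the plug-in rule with $L$ projections.

### 4.2. Theoretical Results

**Condition A.** $\max_k\mathbb E|X_k|^q\le M$ and $\mathbb E\|\mathbf y\|^r\le M$, where $u=\max(q,r)>1$ and $v=\min(q,r)>0$.

**Condition B.**

(B1) $\min_{k\in\mathcal A}S_k\ge2\delta$.

(B2) $\min_{k\in\mathcal A}S_k-\max_{k\notin\mathcal A}S_k\ge2\Delta$ for all large $n$, where $\Delta=c_3n^{-c_4}$, $c_3>0$ and $c_4\ge0$.

Each tail condition of Li, Yu and Meng (2023) implies Condition A with $q=r>2$. Their signal conditions are B1 with $\delta=c_1n^{-c_2}$, $0\le c_2<1/2$, and B2 with $c_4=0$. For this $\delta$, we have $R(n,\delta)\asymp n^\kappa$.

We first show what the plug-in rule can and cannot do.

**Proposition 1.** Let $v>2$.

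(I) Under Conditions A and B1, $\Pr(\mathcal A\not\subset\widehat{\mathcal A}_1)\le2|\mathcal A|e^{-cn\delta^2}$.

(II) If $\delta\ge n^{-1/2}$, there is a feature that satisfies Condition A, is independent of $\mathbf y$, and belongs to $\widehat{\mathcal A}_1$ with probability at least $cn^{1-q}\delta^{-q}$. Here $c$ also depends on $d_y$.

Part (I) replaces the restrictions on $d$ in their Theorem 5 by $\log|\mathcal A|=o(n^{1-2c_2})$, for the same rule. By part (II), however, that rule can keep $d^{1-o(1)}$ irrelevant features in expectation when $d$ is superpolynomial. A useful theorem in this range must also control what is selected.

**Theorem 2 (Sure screening).**

(I) For every distribution, the probability that $\widehat{\mathcal A}$ contains a feature independent of $\mathbf y$ is at most $\alpha$.

(II) Assume Conditions A and B1. If
$$\log(Ld/\alpha)+\log^8n\le cR(n,\delta),\tag{3}$$
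then $\Pr(\mathcal A\subset\widehat{\mathcal A})\ge1-\alpha-|\mathcal A|e^{-L}$.

The probabilities include the random directions, and $c$ does not depend on $d_y$.

For example, take $\alpha=1/n$ and $L=\lceil\log(ns)\rceil$, where $s\le d$ is any upper bound on $|\mathcal A|$. If $\kappa>0$ and $\log d$ is at most a small multiple of $n^\kappa$, then for large $n$ both guarantees hold together with probability at least $1-3/n$. If the inactive features are independent of $\mathbf y$, this means $\widehat{\mathcal A}=\mathcal A$.

For the converse, let $\mathcal P$ be the class of laws that satisfy Conditions A and B1, have $1\le|\mathcal A|\le\sqrt d$, and make $\mathbf x_{\mathcal A^c}$ independent of $(\mathbf x_{\mathcal A},\mathbf y)$.

**Theorem 3 (Optimality).** There are $C,\delta_0,n_0>0$, depending only on $q,r,d_y$, with the following property. If $n\ge n_0$, $n^{-1/2}\le\delta\le\delta_0$ and $d\ge2$, then every selection rule $\mathcal B$, randomized or not, satisfies
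$$\inf_{P\in\mathcal P}\Pr{}_P\big(\mathcal A\subset\mathcal B,\ |\mathcal B|\le d^{2/3}\big)\le\frac{C\{1+R(n,\delta)\}}{\log d}.$$

Thus $n^\kappa$ is the exact order of the boundary when $\kappa>0$, with $c_1\le\delta_0$ understood if $c_2=0$. When $\kappa\le0$, screening fails for every sequence $d\to\infty$. For $u\ge2$, the proof needs only one active feature.

Theorem 2 makes no claim about inactive features with small positive SWD. To control these, and to rank features, we use a trimmed estimator. Omit the index $k$ and write $\chi(x,\mathbf y)=\mathbf 1\{\theta_1x+\boldsymbol\theta_2^\top\mathbf y\le t\}$. Put $D_i=\min(|X_i-\tilde X_i|,\|\mathbf y_i-\tilde{\mathbf y}_i\|)$ and
$$\phi_i(\boldsymbol\theta,t)=\tfrac12\{\chi(X_i,\mathbf y_i)-\chi(\tilde X_i,\mathbf y_i)-\chi(X_i,\tilde{\mathbf y}_i)+\chi(\tilde X_i,\tilde{\mathbf y}_i)\}.$$
The estimator is
$$S_k^{\rm tr}=\iint\Big|\frac1n\sum_{i=1}^n\phi_i\mathbf 1\{D_i\le b\}\Big|\,dt\,d\sigma .$$
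As in Li, Yu and Meng (2023), the integral over the sphere is taken to be exact here.

**Theorem 4 (Rank consistency).** Assume Condition A. Let $\Delta=c_3n^{-c_4}$ with $0\le c_4<\min\{1/2,\ v/(v+u')\}$, and let $b=b_0\Delta^{-1/(u-1)}$ for a large enough constant $b_0$. For all large $n$,
$$\Pr\Big(\max_k|S_k^{\rm tr}-S_k|\ge\Delta/2\Big)\le2d\exp\{-cn\Delta^{\max(2,u')}\},\tag{4}$$
where $c$ also depends on $b_0$ and $c_3$. If B2 holds and $\log d\le(c/2)n\Delta^{\max(2,u')}$, then almost surely
$$\liminf_{n\to\infty}\ \Delta^{-1}\Big(\min_{k\in\mathcal A}S_k^{\rm tr}-\max_{k\notin\mathcal A}S_k^{\rm tr}\Big)\ge1 .$$

For a constant gap this allows $\log d$ of order $n$. Under moment conditions, Theorem 6 of Li, Yu and Meng (2023) requires $d=o(n^{q-q\epsilon_0-2})$.

In the stated range of $c_4$ we have $R(n,\Delta)\asymp n\Delta^{\max(2,u')}$. Applying Theorem 3 to the top $\lfloor\sqrt d\rfloor$ features of any ranking shows that this order of $\log d$ is optimal when $\Delta\le\delta_0$. Taking $\Delta=\delta$ also gives a bound on the model size: outside the event in (4), the set $\{k:S_k^{\rm tr}\ge\delta\}$ contains $\mathcal A$ under B1 and has at most $2\delta^{-1}\sum_kS_k$ elements.

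**Remark 1.** Model 1.b of Li, Yu and Meng (2023) has Gaussian features and Cauchy noise, so their theory excludes it. Condition A holds there for every $q>1$ and every $r<1$. Hence every $c_2<1/2$ is admissible in Theorem 2, with $\kappa=1-2c_2$, and every $c_4<1/2$ is admissible in Theorem 4.

## 5. Conclusion

We found the optimal order of $\log d$ for screening under a sliced-Wasserstein signal condition and attained it with an adaptive, sorting-based algorithm. Three effects set the boundary: ordinary sampling noise, rare joint extremes, and the spread of the heavier-tailed variable over many cells.

The constants are not optimized, and we have not studied finite-sample performance. When $u<2$, the sharp lower bound for the second term uses many active features. With only one active feature, our argument loses a factor $\log(1/\delta)$ in that term.

## Appendix: Proofs

### A.1. Two Lemmas on Scores

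Consider any scheme with at most $G$ groups, applied to $N$ independent and identically distributed observations.

**Lemma 1.** If the law of the mark given the cell is symmetric, then $\Pr\{\sum_gT_g\ge2(G+x)\}\le e^{-x}$.

*Proof.* Multiply the marks by independent random signs, which preserves the joint law, and condition on everything except these signs.

In a cell with $n_z\ge2$, we have $Q_z=\rho^\top\Gamma\rho-\operatorname{tr}\Gamma$. Here $\rho$ is the vector of signs and $\Gamma$ is the Gram matrix of the marks divided by $n_z$. Its eigenvalues $\gamma_i$ are nonnegative and sum to at most one. For a standard Gaussian vector $Z$ and $0\le\lambda\le1/8$,
$$\mathbb Ee^{\lambda\rho^\top\Gamma\rho}=\mathbb Ee^{\sqrt{2\lambda}\,\rho^\top\Gamma^{1/2}Z}\le\mathbb Ee^{\lambda Z^\top\Gamma Z}=\prod_i(1-2\lambda\gamma_i)^{-1/2}\le e^{\lambda\operatorname{tr}\Gamma+2\lambda^2}.$$
Hence $\mathbb E\exp(\lambda\sum_{z\in g}Q_z)\le e^{2\lambda^2J_g}$.

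For $t>0$, the event $T_g\ge t$ says that $\sum_{z\in g}Q_z\ge\min_{0<\lambda\le1/8}(t/\lambda+2\lambda J_g)$. Chernoff's bound at the minimizer gives $\Pr(T_g\ge t)\le e^{-t}$, so $\mathbb Ee^{T_g/2}\le2$. The groups are conditionally independent, and Markov's inequality gives the bound $2^Ge^{-G-x}\le e^{-x}$. ∎

Let $m_z=\mathbb En_z$ and $\varepsilon_z=\|\mathbb E(\xi\mid z)\|\le1$. Let $m_g=\sum_{z\in g}m_z$, and let $|g|$ be the number of cells in $g$. With $0/0=0$, put
$$A_g=\sum_{z\in g}\frac{m_z^2\varepsilon_z^2}{1+m_z},\qquad B_g=\sum_{z\in g}\min(1,m_z),\qquad I_g=\min\Big(A_g,\frac{A_g^2}{B_g}\Big).$$

**Lemma 2.** For an absolute constant $c_0>0$ and all $t$,
$$\Pr\Big(\sum_gT_g\le t\Big)\le e\sqrt N\exp\Big(t-c_0\sum_gI_g\Big).\tag{5}$$
Moreover,
$$\sum_{z\in g}m_z\varepsilon_z\le\sqrt2\Big\{(m_gI_g)^{1/2}+I_g^{1/4}\big(m_g^{1/2}|g|^{1/4}+m_g^{1/4}|g|^{1/2}\big)\Big\}.\tag{6}$$

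*Proof.* Fix $0\le\lambda\le1/8$ and condition on $n_z=k\ge2$. With $\mu=\mathbb E(\xi\mid z)$, write $Q_z=(k-1)\varepsilon_z^2+Q'+Q''$, where
$$Q'=\frac{2(k-1)}k\sum_i\langle\xi_i-\mu,\mu\rangle,\qquad Q''=\frac1k\sum_{i\ne i'}\langle\xi_i-\mu,\xi_{i'}-\mu\rangle .$$
Since $|\langle\xi_i,\mu\rangle|\le\varepsilon_z$, Hoeffding's lemma gives $\mathbb Ee^{-2\lambda Q'}\le e^{8\lambda^2(k-1)\varepsilon_z^2}$. Also $Q''\ge-4$, $\mathbb EQ''=0$ and $\mathbb E(Q'')^2\le2$. The inequality $e^x\le1+x+x^2$ for $x\le1$ then gives $\mathbb Ee^{-2\lambda Q''}\le e^{8\lambda^2}$. By Cauchy–Schwarz, $Y_z=\lambda Q_z-2\lambda^2\mathbf 1\{n_z\ge2\}$ satisfies
$$\mathbb E(e^{-Y_z}\mid n_z)\le e^{-\lambda\varepsilon_z^2(n_z-1)_+/2}\cdot e^{6\lambda^2\mathbf 1\{n_z\ge2\}}.\tag{7}$$

Now let the sample size be Poisson with mean $N$. The cells become independent, with $n_z\sim\mathrm{Poisson}(m_z)$. The first factor in (7) decreases in $n_z$ and the second increases. By Chebyshev's association inequality, the mean of their product is at most the product of their means.

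Write $n_z$ as a sum of $\lceil m_z\rceil$ independent Poisson variables with mean $m'=m_z/\lceil m_z\rceil\le1$. Each is at least two with probability at least $m'^2/6$, and $(n_z-1)_+$ is at least the number for which this happens. So the first factor has mean at most $\exp[-\lambda\varepsilon_z^2m_z^2/\{24(1+m_z)\}]$. The second has mean at most $\exp\{7\lambda^2\min(1,m_z)\}$. Therefore
$$\mathbb Ee^{-T_g}\le\exp(-\lambda A_g/24+7\lambda^2B_g).$$
Taking $\lambda=\min(1,A_g/B_g)/336$ gives $\mathbb Ee^{-T_g}\le e^{-c_0I_g}$. Multiply over groups and apply Markov's inequality. The Poisson sample size equals $N$ with probability at least $1/(e\sqrt N)$, and conditioning on this event proves (5).

By Cauchy–Schwarz, $(\sum_{z\in g}m_z\varepsilon_z)^2\le A_g(|g|+m_g)$. We also have
$$A_g=\max\{I_g,(I_gB_g)^{1/2}\},\qquad I_g\le m_g,\qquad B_g\le\min(|g|,m_g).$$
If $m_g\ge|g|$, then $A_g(|g|+m_g)\le2m_g\{I_g+(I_g|g|)^{1/2}\}$. Otherwise it is at most $2|g|(I_gm_g)^{1/2}$. This proves (6). ∎

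### A.2. Proof of Theorem 1

Let $I$ and $I'$ be the values of $\sum_gI_g$ for the fine and coarse schemes applied to $(U,\tilde U,V)$.

**Lemma 3.** Suppose $\mathbb E|U|^u\le M$, $\mathbb E|V|^v\le M$ and $0<\omega\le w(U,V)$. There are $\eta,C_0>0$, depending only on $u,v,M$, such that $R:=R(N,\omega)\ge C_0\log^8n$ implies $\max(I,I')\ge\eta R$.

*Proof.* Suppose $I,I'<\eta R$ with $\eta\le1$. By (2), $\omega\le2M$. For a constant $\Lambda_0\ge2M$ to be chosen, put
$$\Lambda=\Lambda_0/\omega,\qquad a_*=\Lambda^{1/(u-1)},\qquad K_*=\Lambda^{1/v}.$$
In this proof $C$ does not depend on $\Lambda_0$, while the constants in $\lesssim$ and $\asymp$ may. None depends on $\eta$ or $C_0$.

The definition of $R$ gives
$$a_*\lesssim N\omega/R,\qquad K_*^{3v+2}\lesssim N^3/R.\tag{8}$$
Thus $a_*,K_*\le\bar K$ when $C_0$ is large. Also $G\le CR^{1/4}$.

We have $w(U,V)=\|\mathbb E\zeta\|_{L^1}$, $\|\zeta\|_{L^1}\le2a$ and $\mathbb Ea^u\le C$. We split the sample space into four events $E$ and bound each contribution $\|\mathbb E\zeta\mathbf 1_E\|_{L^1}$.

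*Part 1: $a>a_*$.* The contribution is at most $2a_*^{1-u}\mathbb Ea^u\le C/\Lambda$.

For a coarse cell $g=(a,K)$ with $a\le a_*$, let $p_g$ be its probability and let $\tilde p_g=\Pr(g,\ |\tilde U|\ge|U|)$. Call $g$ *aligned* if $p_g>4\tilde p_g$.

*Part 2: aligned cells.* In such a cell the coarse mark has mean at least $1/2$. If $m_g\ge1$, then $A_g\ge m_g/8$ and $B_g=1$ in the coarse scheme, so this cell adds at least $m_g/64$ to $I'$. The aligned cells therefore have total probability at most $(G+64I')/N$. By (8), their contribution is at most
$$2a_*(G+64I')/N\lesssim\omega(R^{-3/4}+\eta).$$

Next consider a cell that is not aligned. Let $\tilde a$ be the least power of two with $\tilde a\ge|\tilde U|$, and let $\nu_a=\Pr(\tilde a=a)$. Then $\sum_aa^u\nu_a\le C$. On $\{|\tilde U|\ge|U|\}$ we have $a=\tilde a$, and $K\ge2$ forces $|V|\ge K/2$. Since $\tilde U$ is independent of $V$, Markov's inequality gives
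$$p_g\le4\tilde p_g\le C\nu_aK^{-v}\le Ca^{-u}K^{-v}.\tag{9}$$

*Part 3: nonaligned cells with $a^{u-1}K^v>\Lambda$.* Summing a geometric series in $K$ bounds the contribution by
$$C\sum_aa\,\nu_a\,a^{u-1}/\Lambda\le C/\Lambda.$$

*Part 4: nonaligned cells with $a^{u-1}K^v\le\Lambda$.* Here $a\le a_*$ and $K\le K_*$, so each such cell is a group of the fine scheme, with $|g|\le2K$. Within the fine cell $z=(a,j)$, the function $\zeta$ is supported in $[aj-a,aj+2a]$. By Cauchy–Schwarz,
$$\|\mathbb E\zeta\mathbf 1_z\|_{L^1}\le\sqrt6\,a\,m_z\varepsilon_z/N.$$
By (6) and (9), the contribution is at most
$$C\Big(\frac IN\sum_ga^2p_g\Big)^{1/2}+CI^{1/4}\sum_{a^{u-1}K^v\le\Lambda}\{F_1(a,K)+F_2(a,K)\},\tag{10}$$
where
$$F_1=N^{-1/2}a^{1-u/2}K^{1/4-v/2},\qquad F_2=N^{-3/4}a^{1-u/4}K^{1/2-v/4}.$$
Over these groups, $\sum_ga^2p_g\le Ca_*^{(2-u)_+}\lesssim\omega^{2-\max(2,u')}$. The first term of (10) is therefore $\lesssim\eta^{1/2}\omega$.

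For the second term, any monomial $F=a^{e_1}K^{e_2}$ satisfies
$$\sum_{a^{u-1}K^v\le\Lambda}F(a,K)\le CF(1,K_*)+G\max\{F(1,1),F(a_*,1)\}.\tag{11}$$
Indeed, the constraint reads $K\le K_*a^{-(u-1)/v}$. If $e_2>0$ and $e_1<e_2(u-1)/v$, two geometric sums give the first term. If $e_2>0$ and $e_1\ge e_2(u-1)/v$, each summand is at most $a_*^{e_1}$. If $e_2\le0$, each is at most $\max(1,a_*^{e_1})$. There are at most $G$ summands.

It remains to evaluate $F_1$ and $F_2$ at the three points in (11). At $(1,1)$, both are at most $N^{-1/2}\le\omega R^{-1/2}$. At $(a_*,1)$,
$$F_1\asymp\omega(N\omega^{u'})^{-1/2},\qquad F_2\asymp\omega(N\omega^{u'})^{-3/4},$$
and both are $\lesssim\omega R^{-1/2}$. At $(1,K_*)$,
$$F_1\asymp\omega(N^2\omega^{2+1/v})^{-1/4},\qquad F_2\asymp\omega(N^3\omega^{3+2/v})^{-1/4}.$$
Both are $\lesssim\omega R^{-1/4}$, because $N^2\omega^{2+1/v}$ is the geometric mean of $N\omega\ge R/(2M)$ and $N^3\omega^{3+2/v}\ge R$. Since $G\le CR^{1/4}$, the second term of (10) is $\lesssim\eta^{1/4}\omega$.

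Adding the four parts gives
$$w(U,V)\le\omega\{C/\Lambda_0+C(\Lambda_0)(\eta^{1/4}+R^{-3/4})\}.$$
Choose $\Lambda_0$ large, then $\eta$ small and $C_0$ large. The right side is then less than $\omega$, a contradiction. ∎

*Proof of Theorem 1.* Under independence, exchanging $U$ and $\tilde U$ preserves the law of the triple and its cells, and changes the sign of both marks. Part (i) follows from Lemma 1 and a union bound over the four scores.

For (ii), the symmetry of $w$ and $T$ lets us assume the first moment assignment. Lemma 3 and (5) give $\Pr(T\le t)\le e\sqrt N\exp(t-c_0\eta R)$. Take $t=cR$ with $c=c_0\eta/8$. The factor $e\sqrt N$ is absorbed because $R\ge C\log^8n$. ∎

### A.3. Proof of Proposition 1

Fix $k$ and form $\zeta$ from $(\theta_1X_k,\theta_1\tilde X_k,\boldsymbol\theta_2^\top\mathbf y)$. At each $(\boldsymbol\theta,t)$, let $H$ and $H_n$ be its mean and sample mean, and let $\pi=\Pr(\zeta\ne0)$. Since $|H|\le\pi$,
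$$|H|-|H_n|\le Z:=\min(\pi,|H_n-H|).$$
For $0<x\le\pi$, Bernstein's inequality gives $\Pr(Z\ge x)\le2\exp\{-3nx^2/(10\pi)\}$. For $x>\pi$ the probability is zero. Thus the sub-Gaussian norm of $Z$ is at most $C\sqrt{\pi/n}$.

Markov's inequality gives $\pi\le C(1+|t|)^{-v}$, and $v>2$. By the triangle inequality for the sub-Gaussian norm,
$$\|(S_k-\widehat S_k)_+\|_{\psi_2}\le Cn^{-1/2}\iint\sqrt\pi\,dt\,d\sigma\le Cn^{-1/2}.$$
A union bound over $\mathcal A$ proves (I).

For (II), let $X_k=x_0:=C_1n\delta$ with probability $x_0^{-q}$, and $X_k=0$ otherwise. Since $nx_0^{-q}\le1$, exactly one of its $2n$ values is nonzero with probability at least $cnx_0^{-q}$. The 1-Wasserstein distance is at least the difference of the means. On that event, therefore, $\widehat S_k\ge(x_0/n)\int|\theta_1|\,d\sigma\ge\delta$ if $C_1$ is large. ∎

### A.4. Proof of Theorem 2

At most $nLd$ statistics are computed. Conditionally on the directions, Theorem 1(i) and a union bound prove (I).

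For (II), fix $k\in\mathcal A$ and write $w(\boldsymbol\theta)=w(\theta_1X_k,\boldsymbol\theta_2^\top\mathbf y)\le2M$. Then
$$\sum_{l\ge1}\sigma\{w\ge l\delta\}=\int\lfloor w/\delta\rfloor\,d\sigma\ge S_k/\delta-1\ge1 .$$
Only indices $l\le2M/\delta$ contribute. For these, (3) gives $n/\{l\log^2(el)\}\ge n\delta^2/(16M^2)\ge2$, so the algorithm uses them all. With probability at least $1-e^{-L}$, some direction drawn at some index $l$ therefore has $w(\boldsymbol\theta)\ge l\delta$.

For this index,
$$\frac{R(N_l,l\delta)}{R(n,\delta)}\ge\min\Big\{\frac{l}{2\log^2(el)},\ \frac{l^{u'-1}}{2\log^2(el)},\ \frac{l^{2/v}}{8\log^6(el)}\Big\},$$
which is bounded below by a positive constant. Condition on the directions and take $\omega=l\delta$. If the constant in (3) is small enough, Theorem 1(ii) applies, the selection threshold is below the level $cR(N_l,l\delta)$ in that theorem, and the failure probability is at most $\alpha/d$. Hence $\Pr(k\notin\widehat{\mathcal A})\le e^{-L}+\alpha/d$. Summing over $\mathcal A$ proves (II). ∎

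### A.5. Proof of Theorem 3

Constants in this proof may depend on $d_y$. We may assume that $d$ is large. It suffices to prove the bound with $R$ replaced by each of its three terms.

*A reduction.* Let $\Pi$ be a mixture of laws of $2n$ independent copies of $(X,\mathbf y)$. Suppose each component satisfies the moment bounds and has SWD at least $2\delta$. Let $\mathcal I$ be the mutual information under $\Pi$ between the $X$ column and the response data.

Under $P_k$, let column $k$ and the response have law $\Pi$, and draw the other columns independently from the $X$ marginal of $\Pi$. Then $P_k$ is a mixture of sampling laws from $\mathcal P$ with $\mathcal A=\{k\}$. Under $P_0$, let all columns and the response be independent, with the same marginals. Then $\mathrm{KL}(P_k\|P_0)=\mathcal I$.

The events $E_k=\{k\in\mathcal B,\ |\mathcal B|\le d^{2/3}\}$ satisfy $\sum_kP_0(E_k)\le d^{2/3}$. So $P_0(E_k)\le d^{-1/3}$ for some $k$. Data processing gives $P_k(E_k)\log\{1/P_0(E_k)\}\le\mathcal I+\log2$. The infimum in the theorem is therefore at most
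$$3(\mathcal I+\log2)/\log d.\tag{12}$$

For the first and third terms, we take $U\in\{\pm\frac12\}$ and an integer-valued $V$ with $\mathbb E|V|^v\le1$. Set $(X,\mathbf y)=(U,V\mathbf e_1)$ if $q\ge r$, and $(X,\mathbf y)=(V,U\mathbf e_1)$ otherwise. The moment bounds then hold.

Consider directions in which the coefficient of $V$ exceeds that of $U$ in absolute value. Distinct values of $V$ project into disjoint intervals, each with the same mass under the joint and product laws. Integrating over these directions gives
$$\mathrm{SWD}_1(X,\mathbf y)\ge c\sum_j\Pr(V=j)\,\big|\Pr(U=\tfrac12\mid V=j)-\Pr(U=\tfrac12)\big|.\tag{13}$$
Below, $C_1$ is a large constant, and $\delta_0$ is chosen small afterward.

*The first term.* Let $V$ be uniform on $\{0,1\}$ and let $\Pr(U=\frac12\mid V)=\frac12+(-1)^VC_1\delta$. By (13), the SWD is at least $2\delta$. Bounding KL by chi-square divergence gives $\mathcal I\le8C_1^2n\delta^2$. Now apply (12).

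*The third term.* Put $m=C_1n\delta\le n$, $K=\lfloor(n/m)^{1/v}\rfloor$ and $h=m/K$. Then
$$Kh^3=mh^2\le Cn^3\delta^{3+2/v}.\tag{14}$$
If $h>1/4$, (14) shows that the third term is at least $cn\delta^2$, and the previous case suffices. So assume $h\le1/4$.

Give the atom $V=0$ weight $4n$, with $U$ uniform. Independently assign each atom $1,\dots,K$ one of two types:

- With probability $h$ it is a *decoy*. It has weight $1$, and $U$ is uniform on it.
- Otherwise it is a *signal*. It has weight $h$, and $U$ equals a fixed value, chosen uniformly once for that atom.

Normalizing the weights gives a law of $(U,V)$. Call this law good if it has at most $2m$ decoys. A good law has at least $K/2$ signals and total weight in $[4n,7n]$. It satisfies $\mathbb EV^v\le K^v\cdot3m/(4n)\le1$. Its signal mass lies in $[m/(14n),1/4]$, so $\Pr(U=\frac12)\in[3/8,5/8]$. By (13), its SWD is at least $2\delta$.

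Draw $N$ observations, where $N$ is Poisson with mean equal to the total weight. Let $\mathbf U$ and $\mathbf V$ be the observed sequences. Writing $\mathrm{Ent}$ for Shannon entropy, define the deficit
$$\mathcal D=\mathbb EN\log2-\mathrm{Ent}(\mathbf U\mid\mathbf V).$$
It is the expected KL divergence of the conditional law of $\mathbf U$ from the uniform law. Given $\mathbf V$, the atoms are independent, so $\mathcal D$ is a sum over atoms. The atom $0$ and atoms seen at most once contribute nothing.

An atom seen $j\ge2$ times is a signal with posterior probability $\pi_j\le eh^{j-1}$. The law of its $j$ values of $U$ has chi-square divergence at most $2^{j-1}\pi_j^2$ from uniform. Also $\pi_j\Pr(\text{the atom is seen }j\text{ times})\le h^j/j!$. Hence
$$\mathcal D\le K\sum_{j\ge2}\frac{e\,2^{j-1}h^{2j-1}}{j!}\le CKh^3 .$$

Let $E$ be the event that the law is good and $N\ge2n$. Since $m\ge\sqrt n$, Chebyshev's inequality gives $\Pr(E)\ge1/2$ for large $n$. Revealing $\mathbf 1_E$ lowers conditional entropy by at most $\log2$, and the deficit given $E^c$ is nonnegative. The deficit given $E$ is therefore at most $2(\mathcal D+\log2)$. Keeping only the first $2n$ observations cannot increase it.

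Given $E$, these observations follow a mixture $\Pi$ of independent samples from good laws. Their mutual information is at most their deficit, because the $2n$ values of $U$ have entropy at most $2n\log2$. Thus $\mathcal I\le C(1+Kh^3)$. Now apply (12) and (14).

*The second term.* Put $p=C_1\delta^{u'}\le1/2$ and $a=p^{-1/u}$. Let $Z\sim\mathrm{Bernoulli}(p)$ and $Z_k\sim\mathrm{Bernoulli}(1/2)$ be independent. Set $\mathbf y=aZ\mathbf e_1$. Set $X_k=aZZ_k$ for active $k$, and $X_k=0$ otherwise. Condition A holds.

Suppose the first two coordinates $t_1,t_2$ of the direction are positive. For an active feature, the two projected distribution functions differ by $p(1-p)/2$ on $[a\max(t_1,t_2),\,a(t_1+t_2))$. Hence $S_k\ge cap=cp^{1/u'}\ge2\delta$.

Make each feature active independently with probability $d^{-1/2}/2$. Let $N_1$ be the number of nonzero responses. Given the data, the activity indicators are independent, and each equals one with probability at least $2^{-N_1}d^{-1/2}/2$.

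If $N_1\le\frac14\log_2d$, any set that omits at least $d/2$ features thus contains $\mathcal A$ with posterior probability at most $\exp(-d^{1/4}/4)$. By Markov's inequality for $N_1$, the prior average of the success probability is at most
$$8np/\log_2d+\exp(-d^{1/4}/4).$$
For large $d$, the prior gives mass at least $1/2$ to $1\le|\mathcal A|\le\sqrt d$. The infimum over $\mathcal P$ is therefore at most $C(1+n\delta^{u'})/\log d$. ∎

With one active feature, the last construction has $\mathcal I\le2n\,\mathrm{Ent}(Z)\le Cn\delta^{u'}\log(1/\delta)$. Then (12) gives the statement in Section 5.

### A.6. Proof of Theorem 4

Fix $k$, and let $\|\cdot\|_1$ be the norm of $L^1(d\sigma\,dt)$. Pairing the four indicators in either way gives $\int|\phi_i|\,dt\le D_i$. Also $\|\mathbb E\phi_i\|_1=S_k$ and $\mathbb ED_i^u\le2^uM$. Put $\psi_i=\phi_i\mathbf 1\{D_i\le b\}$.

*Trimming.* For large $b_0$,
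$$\big|\|\mathbb E\psi_1\|_1-S_k\big|\le2^uMb^{1-u}\le\Delta/8.$$

*Sampling bias.* Let $\pi(\boldsymbol\theta,t)=\mathbb E|\phi_1|$. The function $\phi_1$ vanishes when $|t|>W:=|X_1|+|\tilde X_1|+\|\mathbf y_1\|+\|\tilde{\mathbf y}_1\|$. By the assumption on $c_4$, we can choose $\gamma\in(0,1)$ with $\gamma\le v/u'$ and $\gamma/(1+\gamma)>c_4$. Hölder's inequality gives
$$\int(1+|t|)^\gamma\pi\,dt\le\mathbb E\{D_1(1+W)^\gamma\}\le C .$$
At each point, $\mathbb E|n^{-1}\sum_i\psi_i-\mathbb E\psi_1|\le\min(2\pi,\sqrt{\pi/n})$. Use the first bound for $|t|>\tau$, and the second with Cauchy–Schwarz for $|t|\le\tau$. With $\tau=n^{1/(1+\gamma)}$,
$$\big|\mathbb ES_k^{\rm tr}-\|\mathbb E\psi_1\|_1\big|\le C_\gamma\big(\tau^{-\gamma}+n^{-1/2}\tau^{(1-\gamma)/2}\big)=2C_\gamma n^{-\gamma/(1+\gamma)}.$$
This is at most $\Delta/8$ for large $n$.

*Concentration.* We follow the martingale argument of Yurinskii (1974). Removing $\psi_i$ changes $nS_k^{\rm tr}$ by at most $\|\psi_i\|_1$. The Doob martingale differences of $nS_k^{\rm tr}$ are therefore bounded by $2b$, and their conditional variances are at most $\mathbb E\|\psi_i\|_1^2\le Cb^{(2-u)_+}$.

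Freedman's (1975) inequality states that a martingale with increments bounded by $B$ and total conditional variance at most $\Sigma$ deviates from its mean by $x$ or more with probability at most $2\exp\{-x^2/(2\Sigma+2Bx/3)\}$. Hence
$$\Pr\big(|S_k^{\rm tr}-\mathbb ES_k^{\rm tr}|\ge\Delta/4\big)\le2\exp\Big(-\frac{cn\Delta^2}{b^{(2-u)_+}+b\Delta}\Big)\le2\exp\{-cn\Delta^{\max(2,u')}\}.$$

The three bounds and a union bound prove (4). Since $v/(v+u')\le1/u'$, the quantity $n\Delta^{\max(2,u')}$ grows as a positive power of $n$. Under the condition on $d$, the right side of (4) is summable. The last claim follows from B2 and the Borel–Cantelli lemma. ∎

## References

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D., and White, P. (2013), "Testing Closeness of Discrete Distributions," *Journal of the ACM*, 60, Article 4.

Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. (2014), "Optimal Algorithms for Testing Closeness of Discrete Distributions," in *SODA*, pp. 1193–1203.

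Cheng, C., Li, R., and Ke, Y. (2026), "Model-Free and Distributionally Robust Feature Screening with False Discovery Control for High-Dimensional Heterogeneous Data," arXiv:2609.23635.

Diakonikolas, I., Gouleakis, T., Kane, D. M., Peebles, J., and Price, E. (2021), "Optimal Testing of Discrete Distributions with High Probability," in *STOC*; arXiv:2009.06540.

Diakonikolas, I., and Kane, D. M. (2016), "A New Approach for Testing Properties of Discrete Distributions," in *FOCS*; arXiv:1601.05557.

Do Ba, K., Nguyen, H. L., Nguyen, H. N., and Rubinfeld, R. (2011), "Sublinear Time Algorithms for Earth Mover's Distance," *Theory of Computing Systems*, 48, 428–442.

Douzal, A., Dieuleveut, A., and Scornet, E. (2026), "Computationally Efficient Minimax Estimation of Sliced Wasserstein Distances," arXiv:2612.26989.

Fan, J., and Lv, J. (2008), "Sure Independence Screening for Ultrahigh Dimensional Feature Space," *Journal of the Royal Statistical Society*, Series B, 70, 849–911.

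Fournier, N., and Guillin, A. (2015), "On the Rate of Convergence in Wasserstein Distance of the Empirical Measure," *Probability Theory and Related Fields*, 162, 707–738.

Freedman, D. A. (1975), "On Tail Probabilities for Martingales," *The Annals of Probability*, 3, 100–118.

Goldreich, O. (2017), *Introduction to Property Testing*, Cambridge: Cambridge University Press.

Li, R., Zhong, W., and Zhu, L. (2012), "Feature Screening via Distance Correlation Learning," *Journal of the American Statistical Association*, 107, 1129–1139.

Li, T., Yu, J., and Meng, C. (2023), "Scalable Model-Free Feature Screening via Sliced-Wasserstein Dependency," *Journal of Computational and Graphical Statistics*, 32, 1501–1511.

Liu, W., Ke, Y., Liu, J., and Li, R. (2022), "Model-Free Feature Screening and FDR Control with Knockoff Features," *Journal of the American Statistical Association*, 117, 428–443.

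Maillard, G., and Saumard, A. (2026), "Concentration of the Bootstrap Empirical Process, with Applications to Statistical Inference," arXiv:2603.29415.

Tran, B. T. (2026), "Minimax Rates for Estimating Powered Sliced Wasserstein Functionals," arXiv:2610.12740.

Tran, B. T., and Schreuder, N. (2025), "Minimax-Optimal Two-Sample Test with Sliced Wasserstein," arXiv:2510.27498.

Yurinskii, V. V. (1974), "Exponential Bounds for Large Deviations," *Theory of Probability and Its Applications*, 19, 154–155.
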